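# A direct proof that continuous cluster variables suffice for the $k$-vertex cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-vertex cut problem ($k$-VCP), vertices of minimum total cost are deleted from a graph so that at least $k$ connected components remain. Ciccarelli, Furini, Hojny, and Lübbecke (2026) proved that their extended formulation of the $k$-VCP stays correct when its exponentially many cluster variables are continuous. Their proof passes through a bilevel model, the forest polytope, linear programming duality, and the linearization of a non-linear model. We give a short proof that uses no auxiliary model and no earlier result. After one vertex is marked in each remaining component, every cluster of positive weight contains a marked vertex, and the theorem follows by counting. The same count recovers their comparison of linear relaxations. An example shows that the vertex equations of the model cannot be weakened to covering inequalities.

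**Key words:** vertex cuts; extended formulations; integer linear programming; branch-and-price

## 1. Introduction

Many graph disconnection problems are solved by branch-and-price, with one variable for each vertex set that may survive as a piece of the graph. Branching to make these variables integral can destroy the structure of the pricing problem. It is therefore useful to know when it suffices to branch on the deletion of single vertices.

This note concerns that question for the $k$-vertex cut problem. Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a finite simple undirected graph. For $X\subseteq\mathcal V$, we write $\mathcal G-X$ for the subgraph induced by $\mathcal V\setminus X$. A graph without vertices has no components.

**Definition 1 ($k$-vertex cut problem).** Let $k$ be a positive integer. A set $X\subseteq\mathcal V$ is a *$k$-vertex cut* if $\mathcal G-X$ has at least $k$ connected components. For costs $\boldsymbol c\in\mathbb R^{\mathcal V}$, the $k$-VCP is to minimize $\sum_{v\in X}c_v$ over all $k$-vertex cuts $X$.

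The problem is NP-hard for each fixed $k\ge3$ (Cornaz et al. 2019). Exact algorithms are due to Cornaz et al. (2019), Furini et al. (2020), and Ciccarelli et al. (2026). For branch-and-price on related separator problems, see Bastubbe and Lübbecke (2020) and Magnouche et al. (2021).

### 1.1. Earlier ILP models for the $k$-VCP

Three integer linear programming (ILP) models appear below. The main theorem and its proof involve only the third.

**1.1.1. The first extended model.** Let $\mathscr S$ consist of the non-empty subsets of $\mathcal V$, which we call *clusters*. Write $\mathscr S(U)$ for the family of clusters that meet $U\subseteq\mathcal V$, and $\mathscr S(v)$ for the family of those that contain $v$. Let $\mathscr C$ be the family of cliques of $\mathcal G$. A subfamily $\mathscr C'$ is *edge-covering* if every edge lies in one of its members. For such a subfamily, the weighted form of the model of Cornaz et al. (2019), denoted $\mathrm{ILP_{E1}}$, is

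$$
\max_{\boldsymbol\lambda\in\{0,1\}^{\mathscr S}}\Big\{\sum_{S\in\mathscr S}\lambda_S\sum_{v\in S}c_v:\ \sum_{S\in\mathscr S}\lambda_S=k,\ \ \sum_{S\in\mathscr S(v)}\lambda_S\le1\ (v\in\mathcal V),\ \ \sum_{S\in\mathscr S(C)}\lambda_S\le1\ (C\in\mathscr C')\Big\}.
$$

**1.1.2. The natural model.** Furini et al. (2020) use a binary variable $x_v$ for the deletion of each vertex $v$. Their model $\mathrm{ILP_N}$ minimizes $\sum_v c_vx_v$ subject to

$$
\sum_{v\in\mathcal V}(\deg_{\mathcal F}(v)-1)\,x_v\ \ge\ k-|\mathcal V|+|\mathcal E(\mathcal F)| \tag{1}
$$

for every forest $\mathcal F$ in $\mathcal G$ with vertex set $\mathcal V$.

**1.1.3. The second extended model.** The model $\mathrm{ILP_{E2}}$ of Ciccarelli et al. (2026) has both kinds of binary variables. It minimizes $\sum_v c_vx_v$ subject to

$$
\sum_{S\in\mathscr S}\lambda_S=k, \tag{2a}
$$

$$
\sum_{S\in\mathscr S(v)}\lambda_S+x_v=1,\qquad v\in\mathcal V, \tag{2b}
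$$

$$
\sum_{S\in\mathscr S(C)}\lambda_S\le1,\qquad C\in\mathscr C. \tag{2c}
$$

Their main theorem (Theorem 1 there and below) allows $\boldsymbol\lambda$ to be continuous. Their proof starts from the bilevel model of Furini et al. (2020). It writes the lower level as a linear program (LP) by the polyhedral theorem of Edmonds (1970) and dualizes it. It then removes the resulting bilinear terms by constructing a special optimal solution, adds (2a)–(2c), and shows that all other constraints have become redundant.

A second proof can be extracted from their Section 2.2. There, (1) is derived from (2a)–(2c) by counting the edges of a forest inside each cluster, after which one can appeal to the correctness of $\mathrm{ILP_N}$. We know of no other proof. Both routes measure the number of components indirectly, through the number of edges in a spanning forest.

### 1.2. Outline and contributions

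Section 2.1 contains the contribution of this note: a proof of Theorem 1, in its full generality, that counts components directly. It needs neither forests nor polyhedral theory, and it does not rely on the correctness of another model. Section 2.2 applies the same count to fractional solutions. Section 2.3 examines which constraints can be weakened, and Section 3 concludes.

The ingredients have precedents. For binary $\boldsymbol\lambda$, the clique constraints were designed by Cornaz et al. (2019) to keep adjacent surviving vertices in one cluster. Choosing one vertex from each piece underlies the representative formulation of Furini et al. (2020). The merging of surplus components in the easy direction is standard, and Ciccarelli et al. (2026) use it for their Corollary 1. What we add is that, for continuous $\boldsymbol\lambda$, a single edge constraint already forces each cluster of positive weight to contain a representative, and that this settles the theorem.

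## 2. The extended model with continuous cluster variables

**Theorem 1 (Ciccarelli et al. 2026).** *For every graph $\mathcal G=(\mathcal V,\mathcal E)$, every $\boldsymbol c\in\mathbb R^{\mathcal V}$, and every positive integer $k$, the program*

$$
\min\Big\{\sum_{v\in\mathcal V}c_vx_v:\ \boldsymbol x\in\{0,1\}^{\mathcal V},\ \boldsymbol\lambda\ge\boldsymbol0,\ \text{(2a)–(2c)}\Big\} \tag{3}
$$

*models the $k$-VCP correctly. More precisely, $\boldsymbol x\in\{0,1\}^{\mathcal V}$ extends to a feasible solution of (3) if and only if $X=\{v:x_v=1\}$ is a $k$-vertex cut. In particular, $X$ is a minimum-cost $k$-vertex cut whenever $(\boldsymbol x,\boldsymbol\lambda)$ is optimal.*

We refer to $\lambda_S$ as the *weight* of the cluster $S$.

### 2.1. Proof of Theorem 1

Let $(\boldsymbol x,\boldsymbol\lambda)$ be feasible for (3), and let $R$ consist of one vertex from each component of $\mathcal G-X$. We claim that every cluster $T$ with $\lambda_T>0$ meets $R$.

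By (2b), $T$ contains no vertex of $X$. Since $T\neq\emptyset$, some path in $\mathcal G-X$ leads from $T$ to $R$. If $T$ misses $R$, this path has an edge $\{u,v\}$ with $u\in T$ and $v\notin T$. As $x_v=0$, Equation (2b) gives

$$
\sum_{S\in\mathscr S(\{u,v\})}\lambda_S\ \ge\ \lambda_T+\sum_{S\in\mathscr S(v)}\lambda_S\ =\ \lambda_T+1\ >\ 1,
$$

which contradicts (2c) for the clique $\{u,v\}$. This proves the claim. Together with (2a) and (2b), it yields

$$
k\ =\ \sum_{S\in\mathscr S}\lambda_S\ \le\ \sum_{r\in R}\ \sum_{S\in\mathscr S(r)}\lambda_S\ =\ |R|.
$$

Hence $X$ is a $k$-vertex cut.

Conversely, let $X$ be a $k$-vertex cut. Group the components of $\mathcal G-X$ into exactly $k$ clusters, and give these weight 1 and all other clusters weight 0. The $k$ clusters partition $\mathcal V\setminus X$, so (2a) and (2b) hold. A clique meets at most one component of $\mathcal G-X$, so (2c) holds.

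Finally, the objective value of $(\boldsymbol x,\boldsymbol\lambda)$ is the cost of $X$, which gives the statement on optimal solutions. ∎

### 2.2. Comparison of the LP relaxations

The proof of Theorem 1 is complete, and the rest of this section is not needed for it. We first show that the same count gives Theorem 3 of Ciccarelli et al. (2026).

Let $\zeta_{\mathrm N}$ and $\zeta_{\mathrm{E2}}$ be the optimal values of $\mathrm{ILP_N}$ and $\mathrm{ILP_{E2}}$ when all variables range over $[0,1]$. Let $\zeta_{\mathrm{E1}}$ be $\sum_v c_v$ minus the corresponding value for $\mathrm{ILP_{E1}}$.

**Theorem 2 (Ciccarelli et al. 2026).** *Every feasible instance $(\mathcal G,\boldsymbol c,k)$ of the $k$-VCP satisfies $\zeta_{\mathrm N}\le\zeta_{\mathrm{E2}}$ and $\zeta_{\mathrm{E1}}\le\zeta_{\mathrm{E2}}$.*

The representatives are now the roots of a forest. In this form, the count is the familiar argument for the spanning tree bound of Hunter (1976) and Worsley (1982) on the probability of a union.

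*Proof.* Let $(\boldsymbol x,\boldsymbol\lambda)$ be feasible for the relaxation of $\mathrm{ILP_{E2}}$, and let $\mathcal F$ be a forest in $\mathcal G$ with vertex set $\mathcal V$. Choose a root in each tree of $\mathcal F$. Let $R$ be the set of roots, and let $p(u)$ be the parent of $u\notin R$.

In any cluster, a vertex of least depth is a root or has its parent outside the cluster. By (2b), the clusters containing a root $r$ have total weight $1-x_r$. Likewise, those containing $p(u)$ have total weight $1-x_{p(u)}$. By (2c) for the edge $\{u,p(u)\}$, those containing $u$ but not $p(u)$ therefore have total weight at most $x_{p(u)}$. Thus (2a) gives

$$
k\ \le\ \sum_{r\in R}(1-x_r)+\sum_{u\in\mathcal V\setminus R}x_{p(u)}\ =\ |R|+\sum_{v\in\mathcal V}(\deg_{\mathcal F}(v)-1)\,x_v .
$$

The equality holds because a vertex $v$ has $\deg_{\mathcal F}(v)$ children if it is a root and $\deg_{\mathcal F}(v)-1$ children otherwise. Since $|R|=|\mathcal V|-|\mathcal E(\mathcal F)|$, the vector $\boldsymbol x$ satisfies (1). Hence $\zeta_{\mathrm N}\le\zeta_{\mathrm{E2}}$.

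The second inequality follows by substitution, as in the original proof. By (2a)–(2c) and $\boldsymbol x\ge\boldsymbol 0$, the vector $\boldsymbol\lambda$ is feasible for the relaxation of $\mathrm{ILP_{E1}}$, and its objective value there is $\sum_v c_v-\sum_v c_vx_v$. ∎

### 2.3. Weakening the constraints

The proof in Section 2.1 shows how much of each constraint is needed.

**Corollary 1.** *Theorem 1 remains true if (2a) is replaced by $\sum_S\lambda_S\ge k$, if (2c) is imposed only on an edge-covering family $\mathscr C'$, or if both changes are made.*

*Proof.* The first half of the proof uses (2a) only as $k\le\sum_S\lambda_S$. It uses (2c) only for edges, and the constraint for an edge follows from the constraint for any clique containing it. The solution built in the second half stays feasible when constraints are weakened. ∎

Proposition 3 of Ciccarelli et al. (2026, Section 3.1), in the version of the preprint used here, makes both changes and also replaces (2b) by

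$$
\sum_{S\in\mathscr S(v)}\lambda_S+x_v\ge1,\qquad v\in\mathcal V. \tag{4}
$$

Our proof uses the opposite inequality to keep clusters of positive weight out of $X$. The next example shows that this inequality cannot be dropped, so that proposition does not hold as stated.

**Example 1.** Let $\mathcal G$ be the disjoint union of two 5-cycles and a three-vertex path with middle vertex $b$. Let $c_b=11$, let all other costs be 1, and let $k=6$. The instance is feasible because $\mathcal G$ has a stable set of size 6.

After any deletion, each cycle leaves at most two components. If $b$ survives, the path leaves exactly one. Every 6-vertex cut therefore contains $b$ and costs at least 11.

Now set $x_v=1$ and $\lambda_{\{v\}}=\tfrac12$ for each of the ten cycle vertices. Give the vertex set of the path weight 1, and set all other variables to 0. The total weight is 6, and (4) holds. Every clique is a vertex or an edge and meets clusters of total weight at most 1, so (2c) holds. This solution costs 10. Hence, once (2b) is replaced by (4), no optimal solution describes a 6-vertex cut.

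The example concerns the formulation only. We make no claim about the computational results reported for it.

## 3. Conclusions

The cluster variables of $\mathrm{ILP_{E2}}$ may be continuous for a local reason. The clusters through a surviving vertex exhaust the constraint of every incident edge, so no cluster of positive weight can contain a neighbor of that vertex and omit the vertex itself. One representative per component then meets all clusters of positive weight, and each representative accounts for one unit of weight. The argument needs only the edge constraints and the vertex equations, so it may also be useful for other vertex deletion models that contain these two families.
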